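\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}

\def\E{{\rm E}}
\def\dd{\,{\rm d}}
\def\hatt{\widehat}
\def\arr{\rightarrow}
\def\eps{\varepsilon}
\def\half{\hbox{$1\over2$}}

\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A Note on the Densities for Which Optimal Kernel\\[0.2em]
Estimators Leave the Confidence Bands}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}\small
{\sc Abstract.} We characterise the square integrable densities on the line for which the distribution function of a kernel density estimator, with bandwidth minimising the mean integrated squared error, leaves every Kolmogorov--Smirnov band with probability tending to 1. For the usual second order kernels this happens for all densities in the Sobolev space $H^{3/2}$, and for none whose Sobolev smoothness is below $3/2$. A necessary and sufficient condition settles the boundary. A strictly stronger condition is necessary and sufficient for leaving the pointwise intervals on a set of positive measure.
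\end{quote}

\section{Introduction}

The bandwidth of a kernel density estimator is usually chosen to make the mean integrated squared error (MISE) small. Hjort and Walker (2001) showed that this choice can conflict with the empirical cumulative distribution function (cdf). With bandwidth $an^{-1/5}$, where $n$ is the sample size, the cdf of the estimator leaves the usual confidence bands with probability tending to 1, at each point where the density has a nonzero derivative. Related observations are in Davies (1995) and Eggermont and LaRiccia (1996). Mildenberger (2011) treats kernels of order $r$, for densities with $r$ integrable derivatives.

The rate $n^{-1/5}$ is optimal only for smooth densities, however. Jumps and kinks change it; see van Eeden (1985) and van Es (1992). Under mild conditions on the kernel, an optimal bandwidth exists for every square integrable density (Chac\'on et al., 2007), but there is no general formula for it. In the opposite direction to Hjort and Walker, Bickel and Ritov (2003) and Gin\'e and Nickl (2008) give sufficient conditions for the conflict to disappear. For densities of H\"older smoothness $t$ and bandwidth $n^{-1/(2t+1)}$, a kernel of order greater than $t+\half$ is enough. These positive and negative results on the cdf each assume a smoothness class or a prescribed rate for the bandwidth.

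In this paper we assume only that the density is square integrable, which is needed for the MISE to be finite, and determine exactly when the optimal estimator leaves all bands. The condition compares a modulus of smoothness of the density with one of the cdf. The main work is to prove it necessary: escape from the bands, for all large $n$, itself forces the density to be smooth.

Take an independent sample $X_1,\ldots,X_n$ from a density $f\in L^2(\mathbb R)$, with cdf $F$ and characteristic function $\varphi$, and let $F_n$ be the empirical cdf. We write $f\in H^s$ if $\int|t|^{2s}|\varphi(t)|^2\dd t<\infty$. For a kernel $k$, put $k_h(x)=h^{-1}k(x/h)$ and
\[
\hatt f_h(x)=n^{-1}\sum_{i=1}^n k_h(x-X_i),\qquad \hatt F_h=F_n*k_h .
\]
The bands in question are
\begin{equation}\label{band}
[F_n(x)-c/\sqrt n,\;F_n(x)+c/\sqrt n],
\end{equation}
where $c=1.224$ gives asymptotic simultaneous level 90\%. Section 2 contains the characterisation. Section 3 gives explicit values of $c$ for the normal kernel, and examples.

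\section{The result}

Throughout, $k\in L^1\cap L^2$ is symmetric with integral 1 and has even order $r\ge2$. That is, $\int|u|^r|k(u)|\dd u<\infty$, the moments of orders $1,\ldots,r-1$ vanish, and $k_r=\int u^rk(u)\dd u\ne0$. We also assume that
\[
m(t)=1-\int e^{itu}k(u)\dd u\ne0\quad\hbox{for }t\ne0 .
\]
Every symmetric, square integrable probability density with finite variance qualifies, with $r=2$. Put $\kappa=|k_r|/r!$ and $R=\int k^2$.

Let $M_n(h)=\E\|\hatt f_h-f\|_2^2$ and $\mu_n=\inf_{h>0}M_n(h)$. A bandwidth $\hatt h=\hatt h_n$, which may depend on the data, is called {\it optimal} if
\begin{equation}\label{opt}
P\{M_n(\hatt h)\le A_n\mu_n\}\arr1,
\end{equation}
where either
\begin{itemize}
\item[(O1)] $A_n=1+n^{-\delta}$ for some $\delta>0$; or
\item[(O2)] $A_n=A>1$ is constant, and $f\in H^\sigma$ for some $\sigma>0$.
\end{itemize}
Case (O1) includes the exact minimiser of the MISE, for every $f\in L^2$. Case (O2) includes the classical choice $an^{-1/5}$ when $r=2$ and $f\in H^2$.

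With $\Delta_ug(x)=g(x+u)-g(x)$, define
\[
w(h)=\sup_{|u|\le h}\|\Delta_u^rf\|_2,\qquad
W(h)=\sup_{|u|\le h}\|\Delta_u^rF\|_\infty,\qquad
Z_n=n^{1/2}(\hatt F_{\hatt h}-F_n).
\]
Thus $\hatt F_{\hatt h}$ lies in the band \eqref{band} exactly when $\|Z_n\|_\infty\le c$.

\medskip
{\it Theorem.} Let $f\in L^2$, let $k$ be as above, and let $\hatt h$ be optimal.

(i) If
\begin{equation}\label{S}
h^{1/2}w(h)=o(W(h))\quad\hbox{as }h\arr0,
\end{equation}
then $\|Z_n\|_\infty=\{\kappa+o_P(1)\}\,n^{1/2}W(\hatt h)\arr\infty$ in probability. If \eqref{S} fails, there is a finite $c$ such that $P\{\|Z_n\|_\infty\le c\}\arr1$ along a subsequence.

(ii) If
\begin{equation}\label{P}
w(h)=o(h^{r-1/2})\quad\hbox{as }h\arr0,
\end{equation}
then $|Z_n(x)|\arr\infty$ in probability at every $x$ where $F^{(r)}(x)$ exists and is nonzero, and these $x$ form a set of positive Lebesgue measure. If \eqref{P} fails, there is a subsequence along which $Z_n(x)=O_P(1)$ for almost every $x$.

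(iii) We have
\[
f\in H^{r-1/2}\ \Longrightarrow\ \eqref{P}\ \Longrightarrow\ \eqref{S}\ \Longrightarrow\
f\in H^s\hbox{ for all }0\le s<r-\half .
\]

\medskip
Proof. The letter $C$ denotes positive constants depending only on $f$, $k$ and $\sup_nA_n$, and $\asymp$ means that a ratio lies between two such constants.

\smallskip
{\it Step 1. The risk.} Put
\[
Q(h)=\int|\varphi(t)|^2\min(1,|ht|^{2r})\dd t,\qquad \rho(h)=\{hQ(h)\}^{1/2}.
\]
The function $Q$ is positive, continuous and nondecreasing, with $Q(0+)=0$ and $Q(Lh)\le L^{2r}Q(h)$ for $L\ge1$. Let $B(h)=\|f*k_h-f\|_2^2$. Then
\begin{equation}\label{equiv}
B(h)\asymp Q(h)\asymp w(h)^2 .
\end{equation}
This follows from Plancherel's formula, since $m(ht)^2$, the supremum of $|2\sin(ut/2)|^{2r}$ over $0\le u\le h$, and its average over the same interval are all comparable to $\min(1,|ht|^{2r})$. So \eqref{S} says that $\rho=o(W)$, and \eqref{P} that $\rho(h)=o(h^r)$.

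We have $M_n(h)=B(h)+V(h)/n$, where $V(h)=R/h-\|f*k_h\|_2^2$ lies in $[0,R/h]$. There is an $h_0$ such that $V(h)\ge R/(2h)$ for $h\le h_0$, while $1/(nh)\le CQ(h)$ for $h\ge h_0$. Hence
\begin{equation}\label{risk}
M_n(h)\asymp Q(h)+1/(nh)\quad\hbox{for all $n$ and $h$.}
\end{equation}
In particular $\mu_n\arr0$. For large $n$ the set $\{h\colon M_n(h)\le A_n\mu_n\}$ is nonempty and compact. Its largest element $g_n$ tends to zero, since $Q(g_n)\le C\mu_n$.

On the event in \eqref{opt} we have, for every $L\ge1$,
\[
1/(n\hatt h)\le CM_n(L\hatt h)\le C\{L^{2r}Q(\hatt h)+1/(nL\hatt h)\}.
\]
For a large fixed $L$ the last term is absorbed on the left. So, with probability tending to 1,
\begin{equation}\label{range}
\hatt h\le g_n\quad\hbox{and}\quad n\rho(\hatt h)^2\ge1/C .
\end{equation}

\smallskip
{\it Step 2. Reduction to the bias.} This step is standard; see Yukich (1992) and van der Vaart (1994). With $\alpha_n=n^{1/2}(F_n-F)$,
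\[
n^{1/2}(\hatt F_h-F_n)=n^{1/2}(F*k_h-F)+(\alpha_n*k_h-\alpha_n).
\]
For all $h\le g_n$, the supremum norm of the last term is at most
\[
\|k\|_1\sup_{|x-y|\le\sqrt{g_n}}|\alpha_n(x)-\alpha_n(y)|
+2\|\alpha_n\|_\infty\int_{|v|>1/\sqrt{g_n}}|k(v)|\dd v .
\]
This is $o_P(1)$, by Donsker's theorem and the uniform continuity of $F$. Write $b(h)=\|F*k_h-F\|_\infty$ and $\bar b(h)=\sup_{0<u\le h}b(u)$. Then
\begin{equation}\label{sup}
\|Z_n\|_\infty=n^{1/2}b(\hatt h)+o_P(1).
\end{equation}
If $F^{(r)}(x)$ exists, the remainder after the Taylor polynomial of degree $r$ for $F(x+y)$ is $o(|y|^r)$ as $y\arr0$. It is bounded by a multiple of $|y|^r$ for all $y$, since $F$ is bounded. Dominated convergence gives
\begin{equation}\label{point}
Z_n(x)=n^{1/2}\hatt h^r\{k_rF^{(r)}(x)/r!+o_P(1)\}+o_P(1).
\end{equation}

\smallskip
{\it Step 3. Three inequalities.} We show that for all $h>0$ and $\eps>0$,
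\begin{gather}
0\le 2^rW(h)-W(2h)\le C\rho(h),\label{double}\\
|b(h)-\kappa W(h)|\le\eps W(h)+C_\eps\rho(h),\label{bias}\\
\bar b(h)^2\le h\int_0^\infty\bar b(u\wedge h)^2\,\frac{{\rm d}u}{u^2}
\le C\{W(h)^2+\rho(h)^2\},\label{hardy}
\end{gather}
where $u\wedge h=\min(u,h)$. The tools are classical, and may be found in DeVore and Lorentz (1993). The first inequality is of Marchaud's type, and the last is a local form of the embedding of $H^1$ in the Besov space $B^{1/2}_{\infty,2}$.

The identity $\Delta_{2u}^r=(2+\Delta_u)^r\Delta_u^r$ gives $W(2h)\le2^rW(h)$, because $2+\Delta_u$ is a sum of two translations. It also gives $\|\Delta_{2u}^rF-2^r\Delta_u^rF\|_\infty\le C\|\Delta_u^{r+1}F\|_\infty$. Now $\Delta_u^{r+1}F(x)=\int_x^{x+u}\Delta_u^rf$ is at most $|u|^{1/2}w(|u|)$ in absolute value. This proves \eqref{double}.

Next let $\chi$ be smooth and even, with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\psi$ have Fourier transform $\chi$. For $L\ge1$ put $a=Lh$, $G=F*\psi_a$ and $D=\|G^{(r)}\|_\infty$. We have
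\begin{equation}\label{inv}
F(x)-G(x)=\frac1{2\pi}\int e^{-itx}\,\frac{\varphi(t)\{1-\chi(at)\}}{-it}\dd t,
\end{equation}
since the two sides have the same derivative in $L^2$ and vanish at infinity. By the Cauchy--Schwarz inequality, $\|F-G\|_\infty\le\rho(a)\le L^{r+1/2}\rho(h)$.

The spectrum of $G^{(r)}$ lies in $[-2/a,2/a]$. Bernstein's inequality for such functions gives $\|G^{(r+1)}\|_\infty\le2D/a$, and hence $|G^{(r)}(x+y)-G^{(r)}(x)|\le2D\min(1,|y|/a)$. Taylor's formula and the mean value theorem now give
\begin{align*}
\|G*k_h-G-(k_r/r!)h^rG^{(r)}\|_\infty&\le\frac{2h^rD}{r!}\int|v|^r|k(v)|\min(1,|v|/L)\dd v,\\
\|\Delta_u^rG-u^rG^{(r)}\|_\infty&\le2rh^rD/L\qquad(|u|\le h).
\end{align*}
Therefore
\[
|b(h)-\kappa h^rD|+|W(h)-h^rD|\le\eta_Lh^rD+C_L\rho(h),
\]
where $\eta_L$ depends only on $k$ and $L$, and tends to zero as $L\arr\infty$. Once $\eta_L\le\half$ we get
\begin{equation}\label{D}
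h^rD\le2W(h)+2C_L\rho(h),
\end{equation}
and \eqref{bias} follows by taking $L$ large.

For \eqref{hardy}, fix an $L$ for which \eqref{D} holds, and put $q(t)=|\varphi(t)|I\{t>1/a\}$. Use Taylor's formula for $G$, and \eqref{inv} with $|m(t)|\le C\min(1,|t|^r)$ for $F-G$. This yields $\bar b(u)\le Cu^rD+CJ(u)$, where
\[
J(u)=\int_0^\infty q(t)\min\{1,(ut)^r\}\frac{{\rm d}t}t
=\int_0^\infty q(v/u)\min(1,v^r)\frac{{\rm d}v}v .
\]
Since $\int_0^\infty q(v/u)^2u^{-2}\dd u=\|q\|_2^2/v$, Minkowski's integral inequality gives
\[
\Bigl(\int_0^\infty J(u)^2\frac{{\rm d}u}{u^2}\Bigr)^{1/2}
\le\|q\|_2\int_0^\infty\min(1,v^r)v^{-3/2}\dd v\le CQ(a)^{1/2}\le CQ(h)^{1/2}.
\]
Also $J(h)\le\rho(a)\le C\rho(h)$. The middle member of \eqref{hardy} equals $\bar b(h)^2+h\int_0^h\bar b(u)^2u^{-2}\dd u$, and so is at most $C\{h^{2r}D^2+\rho(h)^2\}$. With \eqref{D} this proves \eqref{hardy}.

\smallskip
{\it Step 4. Part {\rm(iii)}, and sufficiency.} If $f\in H^{r-1/2}$, dominated convergence gives
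\[
h^{1-2r}Q(h)=\int|t|^{2r-1}|\varphi(t)|^2\min(|ht|^{1-2r},|ht|)\dd t\arr0,
\]
which is \eqref{P}. Since $w(1)>0$ we have $W(1)>0$, and the left half of \eqref{double} gives $W(h)\ge h^r/C$ for $h\le1$. So \eqref{P} implies \eqref{S}. Under \eqref{S}, inequality \eqref{double} gives $W(2h)/W(h)\arr2^r$, so that $W(h)=O(h^{r-\eps})$ for each $\eps>0$. Then
\[
\int_{|t|>1/h}|\varphi(t)|^2\dd t\le Q(h)=O(h^{2r-1-2\eps}),
\]
and summing over dyadic $h$ completes the proof of (iii).

Under \eqref{S}, we have $b(h)\sim\kappa W(h)$ by \eqref{bias}, and $n^{1/2}W(\hatt h)\arr\infty$ in probability by \eqref{range}. The first assertion of (i) follows from \eqref{sup}. Moreover $f\in H^{r-1}$, so $F^{(r-1)}$ is locally absolutely continuous. Thus $F^{(r)}$ exists almost everywhere, and it is nonzero on a set of positive measure because $F$ is not a polynomial. Under \eqref{P}, \eqref{range} gives $n^{1/2}\hatt h^r\arr\infty$ in probability. The first assertion of (ii) follows from \eqref{point}.

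It remains to prove the two implications
\begin{align}
\hbox{\eqref{S} fails}\ &\Longrightarrow\ \liminf_{n\arr\infty}n\bar b(g_n)^2<\infty,\label{N1}\\
\hbox{\eqref{P} fails}\ &\Longrightarrow\ \liminf_{n\arr\infty}ng_n^{2r}<\infty.\label{N2}
\end{align}
Indeed, \eqref{N1} with \eqref{range} and \eqref{sup} gives the second assertion of (i). If \eqref{S} fails, this also gives the second assertion of (ii). If \eqref{S} holds and \eqref{P} fails, then \eqref{point} is valid for almost every $x$, and we use \eqref{N2}.

\smallskip
{\it Step 5. Necessity under {\rm(O1)}.} The difficulty is that $g_n$ may jump over long ranges of scales as $n$ grows, whereas \eqref{S} and \eqref{P} concern all small $h$. The following claim bridges these gaps. {\it If $\beta\ge0$ is nondecreasing on $(0,\infty)$ and $\liminf n\beta(g_n)>1$, then}
\begin{equation}\label{transfer}
\inf_{v\ge h}B(v)\le R\int_0^\infty\beta(u\wedge h)\,\frac{{\rm d}u}{u^2}
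\quad\hbox{\it for all small }h.
\end{equation}

To prove it, take an integer $p>1/\delta$ and put $n_j=j^p$, $\gamma_j=g_{n_j}$, $T_j=M_{n_j}(\gamma_j)$ and $d_j=1/n_{j-1}-1/n_j$. We have $\sum n_j^{-\delta}<\infty$ and $n_{j-1}/n_j\arr1$. So there are $\theta>1$ and $j_0$ such that
\[
\prod_{j\ge j_0}A_{n_j}\le\theta\quad\hbox{and}\quad n_{j-1}\beta(\gamma_j)\ge\theta\ \hbox{ for }j>j_0 .
\]
Trying the bandwidth $\gamma_j$ at sample size $n_{j-1}$, and using $V(h)\le R/h$, we find
\[
T_{j-1}\le A_{n_{j-1}}M_{n_{j-1}}(\gamma_j)\le A_{n_{j-1}}(T_j+Rd_j/\gamma_j).
\]
For $h\le\gamma_{j_0}$, let $i\ge j_0$ be the last index with $\gamma_i\ge h$. Since $T_j\arr0$, iteration gives
\[
\inf_{v\ge h}B(v)\le T_i\le\theta R\sum_{j>i}\frac{d_j}{\gamma_j}
=\theta R\int_0^\infty\Bigl(\sum_{j>i,\ \gamma_j\le u}d_j\Bigr)\frac{{\rm d}u}{u^2}.
\]
If the inner sum is not empty, let $l$ be its first index. Then $\gamma_l\le u\wedge h$, and the sum is at most
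\[
\sum_{j\ge l}d_j=1/n_{l-1}\le\beta(\gamma_l)/\theta\le\beta(u\wedge h)/\theta .
\]
This proves \eqref{transfer}.

The left side of \eqref{transfer} is at least $Q(h)/C$, by \eqref{equiv}. If $n\bar b(g_n)^2\arr\infty$, we may take $\beta=\eps\bar b^2$ for any $\eps>0$. Then \eqref{hardy} gives
\[
\rho(h)^2\le C\eps\{W(h)^2+\rho(h)^2\}\quad\hbox{for all small }h,
\]
with $C$ independent of $\eps$. Hence \eqref{S} holds, which proves \eqref{N1}. If $ng_n^{2r}\arr\infty$, take $\beta(u)=\eps u^{2r}$ to get $Q(h)\le C\eps h^{2r-1}$ for all small $h$. Hence \eqref{P} holds, which proves \eqref{N2}.

\smallskip
{\it Step 6. Necessity under {\rm(O2)}.} Here we select scales in the manner of P\'olya peaks; see Drasin and Shea (1972). We may assume $\sigma\le1$. Since $Q(u)\le Cu^{2\sigma}$, the function $Q(u)/u^\sigma$ attains its maximum over $(0,h]$, at $v=v(h)$ say. Then
\begin{equation}\label{peak}
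\rho(u)\le(u/v)\rho(v)\quad\hbox{for }v\le u\le h .
\end{equation}
For $L\ge1$ let $n=\lceil L^2/\rho(v)^2\rceil$, which tends to infinity as $h\arr0$. By \eqref{risk},
\[
Q(g_n)\le CM_n(v/L)\le C(L^{-\sigma}+L^{-1})Q(v).
\]
Fix $L$ so large that the factor in front of $Q(v)$ is less than 1. For small $h$ we then have
\begin{equation}\label{below}
g_n<v\quad\hbox{and}\quad n\rho(v)^2\le L^2+1 .
\end{equation}

If \eqref{S} fails, let $h\arr0$ along a sequence on which $W(h)=O(\rho(h))$. Choose $l$ with $2^lv\le h<2^{l+1}v$. Iterating \eqref{double}, and using \eqref{peak} and $r\ge2$, we obtain
\[
W(v)\le2^{-rl}W(h)+C\sum_{j=0}^{l-1}2^{-rj}\rho(2^jv)=O(\rho(v)).
\]
By \eqref{hardy} and \eqref{below}, $n\bar b(g_n)^2\le n\bar b(v)^2=O(1)$, which is \eqref{N1}. If \eqref{P} fails, let $h\arr0$ along a sequence on which $h^r=O(\rho(h))$. Then $v^r\le(v/h)h^r=O(\rho(v))$ by \eqref{peak}, and \eqref{below} gives \eqref{N2}. \qed

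\medskip
For $r=2$ and $f\in H^2$, part (ii) recovers the conclusion of Hjort and Walker at each point where $f'(x)\ne0$. Densities with $r$ integrable derivatives also satisfy \eqref{P}, since they have $\varphi(t)=o(|t|^{-r})$.

\section{Some Examples and Further Results}

\subsection{Bands at the usual levels.}

The theorem does not say how large $c$ must be when \eqref{S} fails. For the normal kernel, \eqref{transfer} gives an explicit value that depends only on the Sobolev index $s=\sup\{\sigma\ge0\colon f\in H^\sigma\}$. For $0\le s<3/2$ define $c_s>0$ by
\[
c_s^2=\frac{\Gamma(3/4-s/2)^2}{\sqrt2\,\pi^{3/2}\,(s+\half)\,\Gamma(1-s)(2-2^s)},
\]
reading $\Gamma(1-s)(2-2^s)$ as $2\log2$ at $s=1$. For example, $c_{1/2}\approx0.62$ and $c_1\approx0.90$.

\medskip
{\it Proposition.} Let $k$ be the standard normal density, let $f\in L^2$ have index $s<3/2$, and let $\hatt h$ be optimal in the sense (O1). Then $P\{\|Z_n\|_\infty\le c\}\arr1$ along a subsequence, for every $c>c_s$. In particular this holds for the 90\% band, $c=1.224$, whenever $f\notin H^1$.

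\medskip
Proof. By \eqref{range} and \eqref{sup} it suffices to rule out $\liminf n^{1/2}\bar b(g_n)>c>c_s$. Suppose this holds. Here $m(v)=1-e^{-v^2/2}$ increases on $(0,\infty)$, so $B$ is nondecreasing and at most $\|f\|_2^2$. Put $y(\lambda)=\bar b(1/\lambda)$. Then \eqref{transfer} with $\beta=\bar b^2/c^2$ reads
\begin{equation}\label{lam}
B(1/\lambda)\le\frac R{c^2}\Bigl\{\lambda y(\lambda)^2+\int_\lambda^\infty y(z)^2\dd z\Bigr\}
\quad\hbox{for }\lambda\ge\lambda_0 .
\end{equation}
Fourier inversion gives $y(\lambda)\le\pi^{-1}\int_0^\infty|\varphi(\lambda v)|m(v)v^{-1}\dd v$.

Choose $0\le s_1\le s<s_2<3/2$ with $f\in H^{s_1}$. For $L>0$ put
\[
\nu(\lambda)=\lambda^{2s_1}(\lambda\wedge L)^{2(s_2-s_1)},\qquad
N=\int_0^\infty|\varphi(t)|^2\nu(t)\dd t<\infty .
\]
Then $\nu(0+)=0$ and $\lambda\nu'(\lambda)\le2s_2\nu(\lambda)$, and $\nu(t/v)/\nu(t)$ lies between $v^{-2s_1}$ and $v^{-2s_2}$. Minkowski's inequality and Fubini's theorem give, respectively,
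\begin{align*}
\int_0^\infty y(\lambda)^2\nu(\lambda)\dd\lambda&\le I_1^2N/\pi^2,\\
\int_0^\infty B(1/\lambda)\dd\nu(\lambda)
&=\frac1\pi\int_0^\infty|\varphi(t)|^2\int_0^\infty\nu(t/v)\dd m^2(v)\dd t\ge I_2N/\pi,
\end{align*}
where
\[
I_1=\int_0^\infty m(v)v^{-3/2}\max(v^{-s_1},v^{-s_2})\dd v,\qquad
I_2=\int_0^\infty\min(v^{-2s_1},v^{-2s_2})\dd m^2(v).
\]
The integral with respect to ${\rm d}\nu$ of the expression in braces in \eqref{lam} is $\int y^2(\lambda\nu'+\nu)\dd\lambda$. Hence
\begin{equation}\label{absorb}
\frac{I_2}\pi N\le\|f\|_2^2\lambda_0^{2s_2}+\frac{R(2s_2+1)I_1^2}{c^2\pi^2}N .
\end{equation}
As $s_1$ and $s_2$ approach $s$,
\[
I_1\arr\frac{2^{-s/2-1/4}\,\Gamma(3/4-s/2)}{s+\half},\qquad I_2\arr2^{-s}\Gamma(1-s)(2-2^s).
\]
Since $R=1/(2\sqrt\pi)$, the ratio $R(2s_2+1)I_1^2/(\pi I_2)$ tends to $c_s^2$. Fix $s_1,s_2$ for which it is less than $c^2$. Then \eqref{absorb} bounds $N$ uniformly in $L$. Letting $L\arr\infty$ gives $f\in H^{s_2}$, a contradiction.

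Finally, $f\notin H^1$ implies $s\le1$. On $[0,1]$ the function $\Gamma(3/4-s/2)^2/(s+\half)$ is log-convex, so it is bounded by its larger endpoint value, which is below $8.77$. Also $2^s\le1+s$ there, so $\Gamma(1-s)(2-2^s)\ge\Gamma(2-s)\ge0.88$. These bounds give $c_s<1.13$. \qed

\medskip
The last statement of the proposition covers every square integrable density that has no continuous version.

\subsection{Two densities on the boundary.}

Let $r=2$. The Laplace density has $\varphi(t)=1/(1+t^2)$, so it lies in $H^s$ for all $s<3/2$ and has $w(h)\asymp h^{3/2}$ for small $h$. It is Lipschitz, so $W(h)=O(h^2)$ and \eqref{S} fails. By \eqref{risk} optimal bandwidths are of exact order $n^{-1/4}$, and $\|Z_n\|_\infty=O_P(1)$ along the whole sequence.

Now let $\phi$ be the standard normal density, take $\chi$ from Step 3, and put
\[
f(x)=\phi(x)-\half\chi(2x)\,x\log|x| .
\]
This is a density, since the added term is odd, vanishes outside $[-1,1]$, and is bounded by $1/(2e)<\phi(1)$. As $|f''(x)|\le C/|x|$, the region $|x|>4|u|$ contributes $O(|u|^3)$ to $\|\Delta_u^2f\|_2^2$. For $|x|\le4|u|$ and small $u$ we have $\Delta_u^2f(x)=u\,\xi(x/u)+O(u^2)$, where $\xi(z)=-\half\Delta_1^2(z\log|z|)$. So again $w(h)\asymp h^{3/2}$, and optimal bandwidths are of order $n^{-1/4}$. But
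\[
W(h)\ge\Delta_h^2F(0)=\int_0^h\!\!\int_0^hf'(u+v)\dd u\dd v\sim\half h^2\log(1/h).
\]
Thus \eqref{S} holds and \eqref{P} fails. The estimator leaves every simultaneous band, although $Z_n(x)=O_P(1)$ for each $x\ne0$ by \eqref{point}. The two densities have MISE curves of the same order, so the order of the MISE alone cannot decide the matter.

\subsection{Subsequences cannot be avoided.}

A very rough density can still produce escape at some sample sizes. Let $r=2$ and $f=p_0\phi+\sum_{j\ge1}p_j\phi_{\sigma_j}$, where $p_j=\sigma_j^{1/2}/\log(1/\sigma_j)$ for $j\ge1$ and $p_0=1-\sum_{j\ge1}p_j$. Choose $u_1,\sigma_1,u_2,\sigma_2,\ldots$ in turn, with $u_j$ decreasing to zero. Take $u_j$ so small that the sum of the terms of index below $j$ has modulus $w(u_j)\le u_j^{3/2}/j$, whatever the value of $p_0\in[0,1]$. Then take $\sigma_j$ so small that $p_j\le2^{-j-1}$ and $\|p_j\phi_{\sigma_j}\|_2\le2^{-j}u_j^{3/2}$.

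The resulting $f$ is in $L^2$ and has $w(u_j)=o(u_j^{3/2})$. It lies in no $H^s$ with $s>0$, because its terms have positive Fourier transforms and unbounded $H^s$ norms. Along $n=\lceil u_j^{-4}\rceil$ we have $n\rho(Lu_j)^2\arr0$ for each fixed $L$, so \eqref{range} forces $n\hatt h^4\arr\infty$ in probability. Since $f'(1)<0$, \eqref{point} gives $|Z_n(1)|\arr\infty$ in probability along these $n$.

\subsection{The smoothness assumption in (O2).}

For every $F$ we have $b(h)\ge h^r/C$ for small $h$. To see this, take a smooth, compactly supported $\zeta$ with $\int F\zeta^{(r)}\ne0$, and note that
\[
\|\zeta\|_1b(h)\ge\Bigl|\int F\,(\zeta*k_h-\zeta)\Bigr|\sim\kappa h^r\Bigl|\int F\zeta^{(r)}\Bigr| .
\]
So for $r=2$ the bandwidth $n^{-1/5}$ always leads outside the simultaneous bands, whether or not it is optimal. Now $\varphi(t)=(1+|t|)^{-1/2}\{1+\log(1+|t|)\}^{-1}$ is a square integrable characteristic function, by P\'olya's convexity criterion. It has $Q(h)\asymp1/\log(1/h)$ for small $h$, and hence $M_n(n^{-1/5})\asymp1/\log n\asymp\mu_n$. Yet \eqref{S} fails, by (iii). The assumption $f\in H^\sigma$ therefore cannot be dropped from (O2).

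\section{Discussion}

The conflict found by Hjort and Walker reflects how smooth the density is relative to the order of the kernel. With a second order kernel it is present throughout $H^{3/2}$, half a derivative short of the classical assumptions. For Sobolev index below $3/2$, the optimal estimator returns to a fixed band along a subsequence. Within our class, the kernel enters the criterion only through its order $r$. Raising $r$ moves the threshold to $r-\half$, so for the normal density no kernel in the class removes the conflict.

Since $n^{1/2}\|F_n-F\|_\infty=O_P(1)$, condition \eqref{S} is also necessary and sufficient for $n^{1/2}\|\hatt F_{\hatt h}-F\|_\infty\arr\infty$ in probability. The extra half order in the sufficient condition of Gin\'e and Nickl (2008) thus marks the threshold for each individual density, at that density's own optimal bandwidth.

Our arguments use squared error loss through Plancherel's formula, and dimension one through \eqref{hardy}. We have not treated other losses or higher dimensions, and we do not claim that the constants $c_s$ are the best possible.

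\section*{References}

\begin{description}

\item {\sc Bickel, P.J. \& Ritov, Y.} (2003). Nonparametric estimators which can be ``plugged-in''. {\it Annals of Statistics} {\bf 31}, 1033--1053.

\item {\sc Chac\'on, J.E., Montanero, J., Nogales, A.G. \& P\'erez, P.} (2007). On the existence and limit behavior of the optimal bandwidth for kernel density estimation. {\it Statistica Sinica} {\bf 17}, 289--300.

\item {\sc Davies, P.L.} (1995). Data features. {\it Statistica Neerlandica} {\bf 49}, 185--245.

\item {\sc DeVore, R.A. \& Lorentz, G.G.} (1993). {\it Constructive Approximation}, Springer, Berlin.

\item {\sc Drasin, D. \& Shea, D.F.} (1972). P\'olya peaks and the oscillation of positive functions. {\it Proceedings of the American Mathematical Society} {\bf 34}, 403--411.

\item {\sc Eggermont, P.P.B. \& LaRiccia, V.N.} (1996). A simple and effective bandwidth selector for kernel density estimation. {\it Scandinavian Journal of Statistics} {\bf 23}, 285--301.

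\item {\sc Gin\'e, E. \& Nickl, R.} (2008). Uniform central limit theorems for kernel density estimators. {\it Probability Theory and Related Fields} {\bf 141}, 333--387.

\item {\sc Hjort, N.L. \& Walker, S.G.} (2001). A note on kernel density estimators with optimal bandwidths. {\it Statistics \& Probability Letters} {\bf 54}, 153--159. Also arXiv:2604.14181.

\item {\sc Mildenberger, T.} (2011). The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190.

\item {\sc van der Vaart, A.W.} (1994). Weak convergence of smoothed empirical processes. {\it Scandinavian Journal of Statistics} {\bf 21}, 501--504.

\item {\sc van Eeden, C.} (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. {\it Annals of the Institute of Statistical Mathematics} {\bf 37}, 461--472.

\item {\sc van Es, B.} (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. {\it Annals of Statistics} {\bf 20}, 1647--1657.

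\item {\sc Yukich, J.E.} (1992). Weak convergence of smoothed empirical processes. {\it Scandinavian Journal of Statistics} {\bf 19}, 271--279.

\end{description}

\end{document}
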